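\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Nuclear Norm Bias of Flatness\\ in Deep Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry et al.\ showed that, under the Restricted Isometry Property (RIP), the least Hessian trace among the deep factorizations of an interpolating matrix is approximately proportional to a power of its nuclear norm. Their proof minimizes a surrogate with one term per layer, by tuning a family of networks until several inequalities are tight together. We prove the same theorem with no surrogate and no tuning. By the rescaling symmetry of the network, the sum of the layerwise Hessian traces can be replaced by their geometric mean. Under RIP this mean splits into two-layer problems, and a network with identity middle layers solves all of them at once. We also give short derivations of the accompanying recovery and generalization bounds, the latter without its logarithmic factor.
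\end{abstract}

\section{Introduction}

An over-parameterized network can fit its training data in many ways, and the optimizer decides which fit is returned. SGD with label noise, for example, drifts toward fits at which the Hessian of the loss has small trace \citep{damian,li}. To know whether this preference helps, one has to know which functions the flattest networks compute. \citet{gatmiry} answered this question for deep linear networks with RIP measurements: at every depth, the flattest networks nearly minimize the nuclear norm. This note gives a simpler proof of their theorem. We first fix the setting.

\paragraph{Deep Matrix Factorization.}
Let $L\ge2$. A network is a tuple $\W=(W_1,\dots,W_L)$ with $W_j\in\R^{d_j\times d_{j-1}}$, and it computes the \emph{end-to-end matrix} $E(\W)=W_L\cdots W_1$. All widths are at least $m=\min(d_0,d_L)$. The data are matrices $A_1,\dots,A_n\in\R^{d_L\times d_0}$ with labels $b_i=\inner{A_i}{M^*}$, where $M^*$ is unknown. The training loss is
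\[
\loss(\W)=\frac1{2n}\sum_{i=1}^n\big(\inner{A_i}{E(\W)}-b_i\big)^2 .
\]
The factor $\frac1{2n}$ is the one that matches the constants of \citet{gatmiry}, who write $\frac1n$ and later drop a factor $2$ from the Hessian. With $\frac1n$, both bounds in \eqref{eq:main} double and the other conclusions are unchanged.

\paragraph{Flattest Interpolating Solutions.}
A matrix $M$ is \emph{interpolating} if $\inner{A_i}{M}=b_i$ for all $i$. A \emph{flattest solution} is a network $\W^*$ that minimizes $\tr[\nabla^2\loss(\W)]$ subject to $\loss(\W)=0$.

\subsection{Main Results}

The following function transfers flatness from networks to the matrices that they compute.

\begin{definition}[Induced Regularizer]
For an interpolating matrix $M$, set
\[
F(M)=\inf_{E(\W)=M}\tr[\nabla^2\loss(\W)].
\]
\end{definition}

\citet{gatmiry} write a minimum here. The infimum has the same value and does not presuppose that a minimizer exists. Their main theorem, which we reprove in full, is as follows. RIP is recalled in Definition~\ref{def:rip}, and $0\le\delta<1$ throughout.

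\begin{theorem}[{\citealp[Theorem 1]{gatmiry}}]\label{thm:main}
Let the measurements satisfy $(1,\delta)$-RIP.
\begin{enumerate}
\item Every interpolating matrix $M$ satisfies
\begin{equation}\label{eq:main}
(1-\delta)L(d_0d_L)^{1/L}\|M\|_*^{2(L-1)/L}\le F(M)\le(1+\delta)L(d_0d_L)^{1/L}\|M\|_*^{2(L-1)/L}.
\end{equation}
\item Every flattest solution $\W^*$ satisfies
\[
\|E(\W^*)\|_*\le\frac{1+\delta}{1-\delta}\,\min_{M\text{ interpolating}}\|M\|_* .
\]
\end{enumerate}
\end{theorem}

The Hessian trace is a sum of $L$ terms, one for each layer. This sum depends on the relative scales of the layers, and the longest step of the original proof is to find and verify the best scales. The \emph{product} of the same terms does not depend on the scales. We pass to the product at the outset, so the best scales never have to be found. Table~\ref{tab} lists the steps that change.

\begin{table}[t]
\centering\small
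\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.15\linewidth}p{0.43\linewidth}p{0.31\linewidth}}
\toprule
Step & \citet{gatmiry} & This note\\
\midrule
Hessian & Gradient formula for the trace (their Lemma 2), then matrix differentiation & Vary one weight\\
RIP & First, middle and last layers treated separately (their Lemma 3) & One case\\
Optimization & Lower bound for a surrogate, then a two-parameter family of networks, balanced across three types of term (their Lemma 4) & One product, minimized by identity middle layers\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}. Lemma numbers refer to the arXiv version.}\label{tab}
\end{table}

The two statistical consequences drawn by \citet{gatmiry} can then be obtained from a single standard estimate. Neither is used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Recovery]\label{thm:rec}
Under $(2,\delta)$-RIP, every flattest solution satisfies
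\[
\|E(\W^*)-M^*\|_F^2\le\frac{4\delta}{(1-\delta)^2}\|M^*\|_*^2 .
\]
\end{theorem}

\begin{theorem}[Generalization]\label{thm:gen}
There are absolute constants $C,c>0$ with the following property. Let $A,A_1,\dots,A_n$ be independent matrices with i.i.d.\ standard Gaussian entries, and let $n\ge C(d_0+d_L)$. With probability at least $1-Ce^{-cn}$, every flattest solution satisfies
\[
\mathbb{E}_A\inner{A}{E(\W^*)-M^*}^2=\|E(\W^*)-M^*\|_F^2\le C\,\frac{d_0+d_L}{n}\|M^*\|_*^2 .
\]
\end{theorem}

The original version of Theorem~\ref{thm:rec} has $8$ in place of $4$. That of Theorem~\ref{thm:gen} has an extra factor $\log^3n$.

\section{Related Work}

\paragraph{The Original Proof.}
The closest work is \citet{gatmiry}, and we know of no other proof of Theorem~\ref{thm:main}. We keep three of their ideas: applying RIP to the rows and columns of partial products, pairing complementary partial products, and splitting the SVD between the outer layers. They use the pairing for the lower bound only, whereas here it gives both bounds. The tuning step that we remove is the delicate one. For instance, at $L=2$ the scales printed in their Lemma 4 give their surrogate the value $(d_0+d_L)\|M\|_*$ instead of $2\sqrt{d_0d_L}\|M\|_*$. This slip is repairable and does not affect their statement.

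\paragraph{Rescaling and Sharpness.}
\citet{dinh} observed that rescaling the layers changes sharpness without changing the function. \citet{ibayashi} showed that the least Hessian trace over such rescalings is the depth times the geometric mean of the layerwise traces, and proposed this as a scale-invariant sharpness measure. Lemma~\ref{lem:product} is their identity, minimized over all factorizations. Our contribution is to notice that starting from it reduces Theorem~\ref{thm:main} to a few lines.

\paragraph{Flat Minima of Linear Networks.}
At depth two, \citet{ding} identified the induced regularizer as a weighted nuclear norm, using the factorization formula \eqref{eq:nuc} below. For deep linear regression, \citet{xu} computed the least Hessian trace exactly by minimizing a sum over layers. \citet{mulayoff} and \citet{fang} solved the corresponding problem for the largest Hessian eigenvalue. As in these works on regression, we read empty matrix products as identities.

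\paragraph{Null Spaces of RIP Measurements.}
Sections~\ref{sec:rec} and~\ref{sec:gen} use polarization and the splitting of singular values into blocks. Both are standard in low-rank recovery \citep{recht,candes,chavez}, and Lemma 5 of \citet{gatmiry} already uses blocks of size one. Larger blocks replace their use of local Rademacher complexity and a truncated loss.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For $x,y\ge0$, the notation $x=(1\pm\delta)y$ means $(1-\delta)y\le x\le(1+\delta)y$. This relation is preserved by sums, geometric means and infima. For $0\le j\le L$, cutting the network after layer $j$ gives
\[
E(\W)=P_jQ_j,\qquad P_j=W_L\cdots W_{j+1},\qquad Q_j=W_j\cdots W_1,
\]
where $P_L=I_{d_L}$ and $Q_0=I_{d_0}$. We use two classical facts.

\paragraph{AM--GM.}
For $x_1,\dots,x_L\ge0$,
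\begin{equation}\label{eq:amgm}
\inf_{c_j>0,\ c_1\cdots c_L=1}\ \sum_{j=1}^L\frac{x_j}{c_j^2}=L\,(x_1\cdots x_L)^{1/L}.
\end{equation}
If all $x_j>0$, this is the AM--GM inequality with its equality case. If some $x_j=0$, sending all the other $c_k$ to infinity shows that both sides vanish.

\paragraph{Factorization Formula for the Nuclear Norm.}
For $M\in\R^{d_L\times d_0}$,
\begin{equation}\label{eq:nuc}
\min_{PQ=M}\|P\|_F\|Q\|_F=\|M\|_*,
\end{equation}
and the minimum is attained with inner dimension $m$ \citep[see][]{srebro}. Indeed, take an SVD $M=U\Sigma V^\top$ with $\Sigma\in\R^{m\times m}$. If $PQ=M$, then Cauchy--Schwarz gives $\|M\|_*=\tr(U^\top P\,QV)\le\|P\|_F\|Q\|_F$. Equality holds for $P=U\Sigma^{1/2}$ and $Q=\Sigma^{1/2}V^\top$.

\section{Exact Formulation of the Induced Regularizer as a Product}

Let $T_j(\W)=\sum_{a,b}\partial^2\loss(\W)/\partial(W_j)_{ab}^2$ be the contribution of layer $j$, so that $\tr[\nabla^2\loss]=T_1+\dots+T_L$. Where $\loss$ vanishes it is minimal, so there every $T_j\ge0$. The next lemma needs no assumption on the measurements.

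\begin{lemma}\label{lem:product}
For every interpolating matrix $M$,
\[
F(M)=L\inf_{E(\W)=M}\big(T_1(\W)\cdots T_L(\W)\big)^{1/L}.
\]
\end{lemma}

\begin{proof}
Replace each $W_j$ by $c_jW_j$, where $c_j>0$ and $c_1\cdots c_L=1$. This substitution leaves the functions $E$ and $\loss$ unchanged, so by the chain rule it divides $T_j$ by $c_j^2$. Minimize the trace first over these rescalings, using \eqref{eq:amgm}, and then over $\W$.
\end{proof}

\section{Results under the Restricted Isometry Property}

After recalling RIP, we prove Theorem~\ref{thm:main} in Section~\ref{sec:main}. Its two consequences follow in Sections~\ref{sec:rec} and~\ref{sec:gen}.

\subsection{Preliminaries on RIP}

\begin{definition}[RIP]\label{def:rip}
The measurements satisfy $(r,\delta)$-RIP if $\frac1n\sum_{i}\inner{A_i}{X}^2=(1\pm\delta)\|X\|_F^2$ whenever $X\in\R^{d_L\times d_0}$ has rank at most $r$.
\end{definition}

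For Theorem~\ref{thm:gen} alone, we need Theorem 2.3 of \citet{candes}. It gives absolute constants $C_0,C_1,c>0$ such that, for each integer $r\ge1$ and $n\ge C_0r(d_0+d_L)$, independent standard Gaussian measurements satisfy $(r,\frac14)$-RIP with probability at least $1-C_1e^{-cn}$.

\subsection{The Induced Regularizer is Approximately a Power of the Nuclear Norm}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E(\W)=M$ be interpolating. Adding $t$ to the single weight $(W_j)_{ab}$ adds exactly $t\,uv^\top$ to $E(\W)$, where $u$ is column $a$ of $P_j$ and $v^\top$ is row $b$ of $Q_{j-1}$. The loss becomes $\frac{t^2}{2n}\sum_i\inner{A_i}{uv^\top}^2$, whose second derivative is $(1\pm\delta)\|u\|^2\|v\|^2$ by RIP. Summing over $a$ and $b$ gives
\[
T_j=(1\pm\delta)\,\|P_j\|_F^2\,\|Q_{j-1}\|_F^2\qquad(1\le j\le L).
\]
Substitute this into Lemma~\ref{lem:product}. Since $\|Q_0\|_F^2=d_0$ and $\|P_L\|_F^2=d_L$, we get
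\[
F(M)=(1\pm\delta)\,L\,(d_0d_L)^{1/L}\inf_{E(\W)=M}\ \prod_{j=1}^{L-1}\big(\|P_j\|_F\|Q_j\|_F\big)^{2/L}.
\]
As $P_jQ_j=M$, formula \eqref{eq:nuc} gives $\|P_j\|_F\|Q_j\|_F\ge\|M\|_*$. Equality holds for all $1\le j\le L-1$ at the network $(Q,I_m,\dots,I_m,P)$, padded with zeros to the given widths, where $(P,Q)$ is optimal in \eqref{eq:nuc}. So the infimum is $\|M\|_*^{2(L-1)/L}$, which proves part 1.

For part 2, every interpolating $M$ satisfies $F(E(\W^*))\le\tr[\nabla^2\loss(\W^*)]\le F(M)$. With $p=2(L-1)/L$, part 1 gives $\|E(\W^*)\|_*^p\le\frac{1+\delta}{1-\delta}\|M\|_*^p$. Take $p$-th roots and use $p\ge1$.
\end{proof}

Both classical facts are already implicit in the case $\delta=0$ of the theorem. With all widths equal to $1$ it is the AM--GM inequality. With $L=2$ it is \eqref{eq:nuc}, up to a rescaling of the two factors.

\subsection{Recovery of the Ground Truth}\label{sec:rec}

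Put $\Delta=E(\W^*)-M^*$. Then $\inner{A_i}{\Delta}=0$ for all $i$. Since $M^*$ is interpolating, Theorem~\ref{thm:main} and the triangle inequality give
\begin{equation}\label{eq:delta}
\|\Delta\|_*\le\frac2{1-\delta}\|M^*\|_*.
\end{equation}
For an integer $k\ge1$, list the terms of the SVD of $\Delta$ by decreasing singular value. Group them into consecutive blocks of $k$ terms, the last possibly shorter, so that $\Delta=\Delta_1+\Delta_2+\cdots$.

\begin{lemma}\label{lem:null}
Under $(2k,\delta)$-RIP, $\|\Delta\|_F\le\sqrt\delta\,\sum_a\|\Delta_a\|_F$.
\end{lemma}

\begin{proof}
Let $D(X,Y)=\inner XY-\frac1n\sum_i\inner{A_i}X\inner{A_i}Y$. If $X$ and $Y$ have rank at most $k$ and unit Frobenius norm, then
\begin{align*}
4D(X,Y)&=D(X+Y,X+Y)-D(X-Y,X-Y)\\
&\le\delta\big(\|X+Y\|_F^2+\|X-Y\|_F^2\big)=4\delta .
\end{align*}
By bilinearity, $\|\Delta\|_F^2=D(\Delta,\Delta)=\sum_{a,b}D(\Delta_a,\Delta_b)\le\delta\big(\sum_a\|\Delta_a\|_F\big)^2$.
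\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
With $k=1$, Lemma~\ref{lem:null} reads $\|\Delta\|_F^2\le\delta\|\Delta\|_*^2$. Now apply \eqref{eq:delta}.
\end{proof}

\subsection{Generalization Bound for Gaussian Measurements}\label{sec:gen}

The faster rate comes from holding $\delta$ fixed and letting $k$ grow with $n$.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The equality holds because the entries of $A$ are independent and centered, with unit variance. For the inequality, suppose $n\ge2C_0(d_0+d_L)$ and set
\[
k=\Big\lfloor\frac n{2C_0(d_0+d_L)}\Big\rfloor\ge\frac n{4C_0(d_0+d_L)} .
\]
With probability at least $1-C_1e^{-cn}$, the measurements satisfy $(2k,\frac14)$-RIP. Each singular value in block $a+1$ is at most the average of those in block $a$, so $\|\Delta_{a+1}\|_F\le\|\Delta_a\|_*/\sqrt k$. Also $\|\Delta_1\|_F\le\|\Delta\|_F$. Lemma~\ref{lem:null} therefore gives
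\[
\|\Delta\|_F\le\tfrac12\big(\|\Delta\|_F+\|\Delta\|_*/\sqrt k\big).
\]
Rearranging and using \eqref{eq:delta}, we obtain $\|\Delta\|_F^2\le\|\Delta\|_*^2/k\le\frac{64}{9k}\|M^*\|_*^2$. The theorem follows with $C=\max(29C_0,C_1)$.
\end{proof}

\section{Conclusion and Future Directions}

The product form explains each part of \eqref{eq:main}. Every hidden layer contributes one factor $\|M\|_*^2$, the input and output contribute $d_0$ and $d_L$, and the geometric mean supplies the factor $L$ and the $L$-th root. Rank-one RIP suffices because a single weight moves the end-to-end matrix in a rank-one direction. Lemma~\ref{lem:product} holds for arbitrary measurements, so it may also be a useful starting point for problems without RIP, such as matrix completion.

\end{document}
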